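# The fewest activation functions in a neural network for $l_1$-norm programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many scalar activation functions a continuous-time neural network needs to solve $l_1$-norm problems with $n$ variables, $m<n$ equations and box constraints. The network may have any number of neurons and any locally Lipschitz activation functions. We assume that it depends continuously on the data, that its trajectories are ultimately bounded, and that its equilibria give optimal solutions. If the right-hand side and $r$ of the $2n$ bounds enter only as linear inputs, the minimum is exactly $n+r$. If the weights depend only on the constraint matrix and the activation functions are projections onto intervals whose end points are affine in the bounds, the minimum is exactly $2n$. Hence the double projection network of Li, Gao, Li and Liu is optimal in this class. Even if the whole circuit may be retuned continuously for each instance, a Lyapunov stable, globally convergent network with bounded equilibrium sets needs at least $n-1$ activation functions when $m\le n/2$ and $n\ge19$. This last bound follows from a Borsuk–Ulam theorem for Stiefel manifolds, which we prove by K-theory.

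*Keywords:* Neural network; $l_1$-norm programming; Activation function; Lower bound; Stability

## 1. Introduction

We study the problem

$$\min\ \|x\|_1\quad\text{s.t.}\quad Dx=d,\ \ l\le x\le h, \tag{1}$$

where $D\in R^{m\times n}$, $d\in R^m$, $l,h\in R^n$ and $1\le m<n$.

Problems of this type arise in sparse signal recovery and robust estimation, and many neural networks have been designed to solve them in analog hardware (see [1–5]). Such a circuit has linear parts, namely integrators (neurons), weights and adders, and nonlinear parts, namely activation functions. Without box constraints, the models in [3,4] use $n$ activation functions. For (1), Li, Gao, Li and Liu [1] nested a projection onto $[-1,1]^n$ inside a projection onto $[l,h]$. This lowered the number of neurons from $m+2n$ to $m+n$. They also list $m+n$ activation functions for their circuit. However, both projections act on $R^n$, so the circuit contains $2n$ scalar projections. It is natural to ask whether a different circuit, perhaps with deeper nesting or many more neurons, could use fewer.

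We know of no earlier lower bound for this question, and related bounds do not apply to it. Ryu [6] bounds the memory of operator splitting methods whose resolvents are prescribed. Hertrich and Loho [7] bound the size of monotone and input-convex feedforward networks by extension complexity. Cheng, Wang and Wang [8] give activation-independent bounds, but for feedforward universal approximation.

This paper shows that $2n$ projections are necessary under the assumptions of Section 2.1. More generally, $n$ activation functions are needed when $d$ is an input, and each bound supplied as an input costs exactly one more. The proof shows first that every point of a degenerate optimal face must be the output of an equilibrium. It then shows that the signals entering the activation functions determine both that point and the inputs. We also treat circuits in which all data may be built into the components.

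We write $q=(d,l,h)$ and $p=(D,q)$. The data $p$ are *admissible* if $D$ has rank $m$ and some $\bar x$ satisfies $D\bar x=d$ and $l<\bar x<h$. Admissible data form an open set $\mathcal P$. The projection onto a closed convex set $\Omega$ is $P_\Omega$, and its normal cone is $N_\Omega$. Also $e=(1,\dots,1)^T$, $e_i$ is a unit coordinate vector, and $t^+=\max(t,0)$.

Section 2 defines the class of networks and gives models that attain the exact bounds. Section 3 proves the lower bounds. Section 4 contains two examples, and Section 5 concludes.

## 2. Model and stability

### 2.1. General model and proposed model

A *network with $M$ activation functions* has a state $z\in R^k$, where $k\ge1$ is arbitrary, and the following equations.

- *State equation*
$$\frac{dz}{dt}=A_1z+B_1y+C_1q+g_1. \tag{2}$$
- *Activation equation*
$$v=A_2z+B_2y+C_2q+g_2,\qquad y_j=\sigma_j(v_j),\quad j=1,\dots,M. \tag{3}$$
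- *Output equation*
$$x=A_3z+B_3y+C_3q+g_3. \tag{4}$$

The matrix $B_2$ is strictly lower triangular, so activation functions may be nested to any depth. The weights $A_i,B_i,C_i,g_i$ may be arbitrary continuous functions of $p\in\mathcal P$. Each $\sigma_j:R\to R$ is locally Lipschitz and may also depend on $p$, with joint continuity in $(p,v_j)$. We write (2) as $dz/dt=F(p,z)$ and denote its flow by $\phi_p^t$.

A linear subspace $W\subset R^{m+2n}$ is an *input space* if the weights and the functions $\sigma_j$ are the same at admissible $(D,q)$ and $(D,q')$ whenever $q-q'\in W$. Thus changes of $q$ along $W$ reach the circuit only through the terms $C_iq$.

We consider two performance requirements, each imposed for every $p\in\mathcal P$.

**(C)** All trajectories exist for $t\ge0$ and eventually remain in a bounded set that depends only on $p$. The output at every equilibrium is an optimal solution of (1).

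**(S)** Every trajectory converges to an equilibrium. The equilibrium set is bounded, and every equilibrium is Lyapunov stable and has an optimal output.

Clearly (S) implies (C). Condition (C) allows persistent oscillation inside the circuit.

Now choose any $r$ of the $2n$ bounds as inputs. Let $\Omega''$ be the possibly unbounded box defined by these bounds, and let $\Omega'$ be the box defined by the others. The proposed model has state $z=(u,\mu)\in R^n\times R^m$ and is given by

$$\frac{du}{dt}=\tilde x-x,\qquad \frac{d\mu}{dt}=d-D\tilde x, \tag{5}$$

$$x=P_{\Omega'}\big(u-P_{[-1,1]^n}(u)\big),\qquad \tilde x=P_{\Omega''}(2x-u+D^T\mu). \tag{6}$$

Each output $x_i$ is a single activation function of $u_i$. Moreover,

$$[P_{\Omega''}(\xi)]_i=\xi_i+(l_i-\xi_i)^+-(\xi_i-h_i)^+,$$

where only the terms belonging to input bounds are kept. Hence (5)–(6) has $n+r$ activation functions. The coordinate directions of $d$ and of the $r$ chosen bounds span an input space.

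### 2.2. Model comparisons

For $r=2n$, (5)–(6) is the model of [1] up to a time scale. For smaller $r$, it moves some bounds into the inner activation function.

We call a network a *projection network* if its weights depend only on $D$ and each $\sigma_j$ is the projection onto an interval $[\alpha_j,\beta_j]$. Each end point must be either infinite or an affine function of $(l,h)$ with coefficients continuous in $D$. As originally written, the model of [1] is a projection network with $M=2n$.

The table compares these models with the lower bounds of Section 3.

| Class of networks | Requirement | Lower bound on $M$ | Achieved |
|---|---|---|---|
| Projection networks | (C) | $2n$ | $2n$, by [1] |
| $d,l,h$ are inputs | (C) | $3n$ | $3n$, by [1] rewritten as above |
| $d$ and $r$ bounds are inputs | (C) | $n+r$ | $n+r$, by (5)–(6) |
| All networks, $m\le n/2$, $n\ge19$ | (S) | $n-1$ | $n$, by (5)–(6) |

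### 2.3. Stability analysis

The next result extends the convergence theorem of [1] by the usual Lyapunov argument.

**Theorem 1.** *For every choice of input bounds, the model (5)–(6) satisfies (S).*

**Proof.** Let $f$ and $f_0$ be $\|\cdot\|_1$ plus the indicator functions of $[l,h]$ and $\Omega'$, respectively. In (6), $x$ is the proximal point of $f_0$ at $u$. Therefore

$$s:=u-x\in\partial f_0(x),\qquad \nu:=x-s+D^T\mu-\tilde x\in N_{\Omega''}(\tilde x).$$

At an equilibrium, $\tilde x=x$, $Dx=d$ and $D^T\mu=s+\nu\in\partial f(x)$, so $x$ is optimal. Conversely, (1) has an optimal solution $x$, and its optimality conditions provide such $\mu,s,\nu$. Then $(x+s,\mu)$ is an equilibrium.

Let $\Delta$ denote the deviation of a quantity from its value at a fixed equilibrium. Since $D^T\Delta\mu=\Delta s+\Delta\nu+\tilde x-x$, we have

$$\begin{aligned}\frac{d}{dt}\frac{\|\Delta z\|^2}{2}&=(\Delta x+\Delta s)^T(\Delta\tilde x-\Delta x)-(D^T\Delta\mu)^T\Delta\tilde x\\&=-\|\tilde x-x\|^2-\Delta s^T\Delta x-\Delta\nu^T\Delta\tilde x\ \le\ -\|\tilde x-x\|^2\end{aligned}$$

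by monotonicity. Thus all equilibria are stable and all trajectories are bounded.

By LaSalle's principle, $\tilde x=x$ on every $\omega$-limit set. Along a trajectory in that set, $u$ is constant, so $d\mu/dt$ is constant. Boundedness forces $d\mu/dt=0$. Every trajectory therefore has an equilibrium as a limit point, and converges to it by stability.

It remains to bound the equilibria. For all $\xi$ in a fixed small ball about $0$, the point $\bar x+\xi$ lies in $[l,h]$. At an equilibrium this gives $\xi^TD^T\mu\le f(\bar x+\xi)-f(x)$. Hence $D^T\mu$ is bounded, and so is $\mu$. If $\nu_i=0$, then $s_i=(D^T\mu)_i$. Otherwise $x_i$ is at an input bound and at no other bound, so $|s_i|\le1$. Thus $u=x+s$ is bounded. □

## 3. Lower bounds

### 3.1. Networks with inputs

Throughout this subsection, the network satisfies (C) and has an input space $W\supset R^m\times\{0\}\times\{0\}$. We begin with a standard fact about the Brouwer degree.

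**Lemma 1.** *For each $p\in\mathcal P$ there is a closed ball $\mathcal B$ that contains all equilibria in its interior and satisfies $\deg(-F(p,\cdot),\mathcal B,0)=1$.*

**Proof.** If all trajectories of a semiflow on $R^k$ eventually remain in one bounded set, then there is a compact invariant set that attracts every bounded set [9, Section 3.4]. Let $\mathcal B$ be a ball about $0$ containing this set in its interior. Then $\partial\mathcal B$ contains no equilibrium and no periodic point. Hence $(z-\phi_p^t(z))/t$, extended by $-F(p,z)$ at $t=0$, is a homotopy without zeros on $\partial\mathcal B$. For large $t$, $\phi_p^t$ maps $\mathcal B$ into its interior, so the degree is 1. □

Next we choose the test problems. Put

$$w=(1,\dots,1,1-n)^T,\qquad h^0=2|w|,$$

where $|w|$ is taken componentwise. Since $e^Tw=0$ and $m<n$, there is an $m\times n$ matrix $D^0$ of rank $m$ with first row $e^T$ and $D^0w=0$. Let $Q=(0,-h^0,h^0)+W$. For $q\in Q$, define

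$$X^+(q)=\{x: D^0x=d,\ 0\le x\le h\},\qquad X^-(q)=\{x: D^0x=d,\ l\le x\le0\}.$$

Let $Q^\pm$ consist of those $q\in Q$ for which $l<0<h$ and some point of $X^\pm(q)$ satisfies all its inequalities strictly. The set $Q^\pm$ is open in $Q$ and contains

$$q^\pm=(\pm D^0|w|,-h^0,h^0).$$

Every feasible $x$ satisfies $\|x\|_1\ge\pm e^Tx=\pm d_1$, with equality exactly when $\pm x\ge0$. So for $q\in Q^\pm$, the optimal set at $(D^0,q)$ is $X^\pm(q)$.

Lemma 2 of [1] shows that every optimal solution comes from an equilibrium of that particular model. On the test problems, every network has this property.

**Lemma 2.** *If $q\in Q^\pm$, then every $x^0\in X^\pm(q)$ is the output of an equilibrium at $p_0=(D^0,q)$.*

**Proof.** The equilibrium set is compact. By density, we may therefore assume that $x^0$ satisfies the inequalities of $X^\pm(q)$ strictly. Let $\mathcal C$ be the closed unit ball of $\ker D^0$, and let $\Pi$ be the orthogonal projection onto $\ker D^0$. For $\varepsilon>0$ and $c\in\mathcal C$, put

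$$D_c=D^0\pm\varepsilon e_1c^T,\qquad p_c=(D_c,D_cx^0,l,h).$$

These data are admissible, because $c$ is orthogonal to the rows of $D^0$ and $l<x^0<h$.

Suppose that $c\ne0$. Near $x^0$ the objective is $\pm e^Tx$ and the box is inactive. If $x^0$ were optimal for $p_c$, the row space of $D_c$ would contain $e$. It would then contain $c$ and all rows of $D^0$, which span $m+1$ dimensions. Hence $x^0$ is not optimal. On the other hand, every $x$ feasible for $p_c$ satisfies

$$\|x\|_1\ge\pm e^Tx=\|x^0\|_1-\varepsilon c^T(x-x^0).$$

It follows that

$$c^T(x-x^0)>0\quad\text{for every optimal solution }x\text{ of }p_c. \tag{7}$$

Take $\mathcal B$ from Lemma 1 for $p_0$. Let $\varepsilon$ be so small that $F(p_c,z)\ne0$ for $(z,c)\in\partial\mathcal B\times\mathcal C$. Write $x(p,z)$ for the output, and consider on $\mathcal B\times\mathcal C$ the maps

$$\Psi_\tau(z,c)=\Big(-F(p_c,z),\ \tau c+(1-\tau)\Pi\big(x(p_c,z)-x^0\big)\Big),\qquad0\le\tau\le1.$$

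If $\|c\|=1$ and the first component vanishes, then by (7) the second has positive inner product with $c$. So $\Psi_\tau$ has no zero on the boundary. Replacing $p_c$ by $p_{\lambda c}$, $0\le\lambda\le1$, deforms $\Psi_1$ into $(-F(p_0,z),c)$, again without boundary zeros. Hence $\Psi_0$ has degree 1 and has a zero $(z,c)$.

This $z$ is an equilibrium at $p_c$, and its output satisfies $\Pi(x-x^0)=0$. In particular $c^T(x-x^0)=0$, so $D^0(x-x^0)=D_c(x-x^0)=0$. Therefore $x=x^0$. As $\varepsilon\to0$, a subsequence of these states converges in $\mathcal B$ to the required equilibrium. □

For $D=D^0$, the weights and activation functions are the same for all admissible $q\in Q$. With these weights, let $\mathcal A$ be the affine space of all $(z,y,v,q,x)$ with $q\in Q$ that satisfy the linear equations in (2)–(4) with $dz/dt=0$. For admissible $q$, the equilibria are exactly the points of $\mathcal A$ with $y=\sigma(v)$.

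**Lemma 3.** *There is an affine map $\Lambda$ such that $(q,x)=\Lambda(v,y)$ on $\mathcal A$.*

**Proof.** Let $\delta$ be a direction of $\mathcal A$ with $\delta v=0$ and $\delta y=0$. We must show that $\delta q=0$ and $\delta x=0$.

Adding $t\delta$ to a point of $\mathcal A$ preserves the relation $y=\sigma(v)$. For small $|t|$ we have $q^\pm+t\,\delta q\in Q^\pm$. Hence Lemma 2 and (C) give

$$x+t\,\delta x\in X^\pm(q^\pm+t\,\delta q)\quad\text{for all }x\in X^\pm(q^\pm). \tag{8}$$

Both $|w|+w$ and $|w|-w$ belong to $X^+(q^+)$. For each $i$, one of them has $i$th coordinate $0$, and the other has $i$th coordinate $h_i^0$. Since $t$ can have either sign, (8) at the first point gives $\delta x_i=0$. At the second point it then gives $\delta h_i=0$. In the same way, the points $-|w|\pm w\in X^-(q^-)$ give $\delta l=0$. Finally, $\delta d=D^0\delta x=0$. □

**Theorem 2.** *Let a network satisfy (C) and have an input space $W\supset R^m\times\{0\}\times\{0\}$. Then*

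$$M\ge\dim W+n-m.$$

*In particular, if $d$ and $r$ specified bounds are inputs, the least possible $M$ is $n+r$, under either (C) or (S).*

**Proof.** The set $\Gamma=\{(q,x):q\in Q^+,\ x\in X^+(q)\}$ contains a nonempty open subset of the affine space $\{(q,x):q\in Q,\ D^0x=d\}$. This space has dimension $\dim W+n-m$. By Lemmas 2 and 3, $\Gamma$ lies in the image of $R^M$ under the locally Lipschitz map $v\mapsto\Lambda(v,\sigma(v))$. That image has Hausdorff dimension at most $M$, which proves the inequality. The last statement follows from $\dim W=m+r$ and Theorem 1. □

**Corollary 1.** *Every projection network satisfying (C) has at least $2n$ activation functions. The model of [1] attains this bound.*

**Proof.** Fix $D$. Every box with $l<h$ is admissible for some $d$. So if both end points are finite, the affine function $\beta_j-\alpha_j$ is nonnegative on $\{l<h\}$. This set is invariant under $(l,h)\mapsto(l+\xi,h+\xi)$ for all $\xi\in R^n$. Hence $\beta_j-\alpha_j$ is invariant too. Write

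$$P_{[\alpha_j,\beta_j]}(v_j)=\alpha_j+P_{[0,\beta_j-\alpha_j]}(v_j-\alpha_j)$$

and absorb $\alpha_j$ into the linear terms. A projection onto a half-line is rewritten in the same way using $(\cdot)^+$. The resulting network has the same $M$, and $\{(\delta d,\delta l,\delta h):\delta l=\delta h\}$ is an input space of dimension $m+n$. Theorem 2 gives $M\ge2n$. □

**Remark 1.** Suppose it is known that the equilibrium outputs at $D^0$ are exactly the optimal solutions. Then Lemma 2 is not needed, and the inequality of Theorem 2 holds without assumptions on trajectories or on continuity in $D$. It also holds for set-valued activations $y_j\in\sigma_j(v_j)$ with monotone graphs, such as hard limiters, because a monotone graph in the plane lies on a Lipschitz curve.

### 3.2. Networks without inputs

Now every weight and activation function may depend continuously on all the data. The Borsuk–Ulam theorem is a classical source of lower bounds for continuous encodings [10]. We need a version for the Stiefel manifold $V_{N,m}$ of orthonormal $m$-frames in $R^N$, in which only the last vector changes sign.

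Borsuk–Ulam theorems for Stiefel manifolds are usually proved by mod 2 methods (see [11,12]). For our involution, the Stiefel–Whitney class forces a zero only for targets of dimension at most $N-m$, since the last vector ranges over the sphere bundle of a stably trivial bundle. We instead compare K-theoretic degrees by an Adams operation, following the method of Adams [13] and Atiyah and Tall [14]; see also Stolz [15].

**Lemma 4.** *Let $N\ge18$ and $1\le m\le(N+1)/2$. Every continuous map $f:V_{N,m}\to R^{N-1}$ that is odd in the last vector has a zero.*

**Proof.** Suppose that $f$ has no zero. Put $a=\lfloor N/2\rfloor$ and $b=\lfloor a/2\rfloor$, and regard $f$ as a map into $R^{2a}\setminus\{0\}$. All inclusions of Euclidean spaces use the first coordinates.

*Step 1: two families of maps.* Let $Y=S^{2b}\subset R^{a+1}$. For a unit vector $\theta\in R^N$, let $T_\theta=I-2\theta\theta^T$. Since $a+1\le N-m+1$, we may define, for $\omega\in Y$ and $\theta\in S^{2a-1}$,

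$$\varphi_0(\omega,\theta)=T_\theta\omega,\qquad \varphi_1(\omega,\theta)=f(T_\theta e_{N-m+2},\dots,T_\theta e_N,T_\theta\omega).$$

Both maps take values in $R^{2a}\setminus\{0\}$, are odd in $\omega$, and are even in $\theta$.

The map $\varphi_0(\omega,\cdot)$ has degree $\pm2$. Indeed, the regular value $-\omega$ has the two preimages $\pm\omega$, and the antipodal map of $S^{2a-1}$ preserves orientation. The map $\varphi_1(\omega,\cdot)$ has degree 0. For $N=2a$ its image lies in a hyperplane, and for $N=2a+1$ it extends without zeros to $S^{2a}$.

If $\theta\in R^{a+1}$, then $T_\theta$ fixes $e_{N-m+2},\dots,e_N$. For such $\theta$ we have $\varphi_1=\chi\circ\varphi_0$, where $\chi=f(e_{N-m+2},\dots,e_N,\cdot)$ is an odd map $S^a\to R^{2a}\setminus\{0\}$. Since $\pi_i(S^{2a-1})=0$ for $i\le a$, the map $\chi$ is homotopic to the inclusion through odd maps. Also $2(a-b)\le a+1$. Hence $\varphi_0$ and $\varphi_1$ are homotopic on $Y\times S^{2(a-b)-1}$ through zero-free maps with the same symmetries.

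*Step 2: facts from K-theory.* Let $G=\mathbb Z_2\times\mathbb Z_2$ act by changing the signs of $\theta$ and $\omega$, and let $H$ and $L$ be the respective sign characters. The first factor acts trivially on $Y$ and the second acts freely. By [13, Theorem 7.3] and [16],

$$K_G(Y)=\mathcal R\oplus\mathcal RH,\qquad \mathcal R=K(RP^{2b})=\mathbb Z\oplus(\mathbb Z/2^b)(1-L),\qquad H^2=L^2=1.$$

The Adams operation $\psi^3$ cubes line bundles, so it is the identity on this ring.

We also use the Thom isomorphism [14,16]. For a sum $E$ of complex $G$-line bundles $E_i$ over $Y$, the compactly supported group $K_G(E)$ is free over $K_G(Y)$ on a Thom class $\tau_E$. This class satisfies

$$\psi^3\tau_E=\prod_i(1+E_i+E_i^2)\,\tau_E.$$

Its restriction to a partial sum is the Thom class of that sum, multiplied by $1-E_i$ for each omitted summand.

*Step 3: three relations.* Identify $R^{2a}$ with $\mathbb C^a$. The radial extension of $\varphi_i$ in $\theta$ is a proper $G$-map $\Phi_i:aH\to aL$ over $Y$. Define $\gamma^{(i)}\in K_G(Y)$ by $\Phi_i^*\tau_{aL}=\gamma^{(i)}\tau_{aH}$, and write

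$$\gamma=\gamma^{(0)}-\gamma^{(1)}=\gamma_0+\gamma_1H,\qquad\gamma_0,\gamma_1\in\mathcal R.$$

Restricting to one fibre and forgetting the action gives the ordinary degrees. Thus

$$\operatorname{rank}\gamma_0+\operatorname{rank}\gamma_1=\pm2. \tag{9}$$

By Step 1, $\Phi_0$ and $\Phi_1$ are properly $G$-homotopic on $(a-b)H$. Hence $(1-H)^b\gamma=0$. Since $(1-H)^b=2^{b-1}(1-H)$, this means that

$$2^{b-1}(\gamma_0-\gamma_1)=0. \tag{10}$$

Naturality of $\psi^3$ gives $(2+L)^a\gamma=(2+H)^a\gamma$. With $\kappa=(3^a-1)/2$, this reads $\kappa(H-L)\gamma=0$. Its component in $\mathcal R$ is

$$\kappa\big[(\gamma_1-\gamma_0)+(1-L)\gamma_0\big]=0. \tag{11}$$

*Step 4: the contradiction.* By (10), $\gamma_1-\gamma_0$ is an even multiple of $1-L$. Then (9) shows that $\gamma_0$ has rank $\pm1$. Since $(1-L)^2=2(1-L)$, the bracket in (11) is an odd multiple of $1-L$. Therefore $2^b$ divides $\kappa$.

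If $a$ is odd, then $\kappa$ is odd. If $a$ is even, then $a\ge10$, and the exponent of 2 in $\kappa$ is one more than that in $a$. This is at most $1+\log_2a<a/2=b$. Both cases are impossible. □

We also need convergence to be robust under changes of the data.

**Lemma 5.** *Assume (S). If $p_i\to p\in\mathcal P$ and $t_i\to\infty$, then $\phi_{p_i}^{t_i}(0)$ is bounded, and its limit points are equilibria at $p$.*

**Proof.** Let $\mathcal E_\eta$ be the open $\eta$-neighbourhood of the equilibrium set at $p$. By convergence and stability, every state has a neighbourhood that $\phi_p^t$ maps into $\mathcal E_\eta$ for all large $t$. So for every compact set $S$ there is a $T>0$ with $\phi_p^T(S)\subset\mathcal E_\eta$. By continuous dependence,

$$\phi_{p'}^T(S)\subset\mathcal E_\eta\quad\text{for all }p'\text{ near }p. \tag{12}$$

First take $\eta=1$ and a closed ball $S$ containing $0$ and $\mathcal E_1$. Iterating (12) shows that $\phi_{p'}^t(0)$ stays in one compact set $S'$ for all $t\ge0$ and all $p'$ near $p$. Now apply (12) to $S'$ and any $\eta>0$, with the corresponding $T$. For large $i$ we obtain $\phi_{p_i}^{t_i}(0)\in\phi_{p_i}^T(S')\subset\mathcal E_\eta$. □

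**Theorem 3.** *Let $n\ge19$ and $m\le n/2$. Every network satisfying (S) has at least $n-1$ activation functions.*

**Proof.** Suppose that $M\le n-2$, and identify $e^\perp$ with $R^{n-1}$. Write a frame in $V_{n-1,m}$ as $(U,c)$, where $c$ is its last vector. For $0\le\varepsilon\le1$, let $D$ have first row $(e+\varepsilon c)^T$, followed by the $m-1$ vectors of $U$. Put

$$p(\varepsilon,U,c)=(D,De,-2e,2e)\in\mathcal P.$$

Every feasible $x$ satisfies $\|x\|_1\ge e^Tx=n-\varepsilon c^Tx$. The point $e+(c-\varepsilon e/n)/2$ is feasible and positive, with objective value $n-\varepsilon/2$. So for $\varepsilon>0$, every optimal solution satisfies $c^Tx\ge1/2$.

Fix $\varepsilon>0$. By Lemma 5 and compactness of $V_{n-1,m}$, there is a time $t_\varepsilon\ge1/\varepsilon$ such that, for every frame, the state

$$z_\varepsilon(U,c)=\phi^{t_\varepsilon}_{p(\varepsilon,U,c)}(0)$$

has an output with $c^Tx\ge1/3$. Let $v_\varepsilon(U,c)\in R^M$ be the vector $v$ in (3) at this state. The map $v_\varepsilon(U,c)-v_\varepsilon(U,-c)$ is continuous and odd in $c$. By Lemma 4 it vanishes at some frame $(U_\varepsilon,c_\varepsilon)$.

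Let $\varepsilon\to0$ along a sequence on which these frames converge to $(U,c)$. Both $p(\varepsilon,U_\varepsilon,c_\varepsilon)$ and $p(\varepsilon,U_\varepsilon,-c_\varepsilon)$ converge to $p=p(0,U,c)$. By Lemma 5, after passing to a subsequence, the states $z_\varepsilon(U_\varepsilon,\pm c_\varepsilon)$ converge to equilibria $z^\pm$ at $p$. They have the same $v$, and hence the same $y$. Their outputs differ, because $c^Tx^+\ge1/3$ and $c^Tx^-\le-1/3$.

With $v$ and $y$ fixed, equations (2)–(4) are affine in $z$. So the whole line through $z^+$ and $z^-$ consists of equilibria, and their outputs fill a line. This is impossible, since all these outputs lie in $[-2,2]^n$. □

## 4. Illustrative examples

**Example 1 (continuity in $D$ matters).** The proof of Theorem 2 uses only boxes with $l<0<h$. Restrict to such boxes, let $m=1$, and fix $D=(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n>0$. The greedy rule

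$$\rho_1=d,\qquad x_i=P_{[l_i,h_i]}(\rho_i/a_i),\qquad\rho_{i+1}=\rho_i-a_ix_i$$

solves (1) with $n$ projections. Its wiring changes abruptly when two coefficients exchange order. A design with the same kind of projections that satisfies (C) and is continuous in $D$ needs $2n$ of them.

**Example 2 (Theorem 3 needs a restriction on $m$).** Let $m=n-1$. The solutions of $Dx=d$ are $\hat x+z\xi$ with $z\in R$, where $\hat x=D^T(DD^T)^{-1}d$ and $\xi$ is the vector of signed maximal minors of $D$. Define

$$\sigma(z)=\operatorname*{argmin}_t\Big\{\|\hat x+t\xi\|_1+\tfrac12(t-z)^2:\ l\le\hat x+t\xi\le h\Big\}.$$

This function is nonexpansive in $z$, and the Slater condition makes it continuous in $(p,z)$. The scalar field $\sigma(z)-z$ vanishes on the optimal interval and points toward it elsewhere. Hence $dz/dt=\sigma(z)-z$, with output $x=\hat x+z\xi$, satisfies (S) with $M=1$.

## 5. Conclusion

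For networks that are continuous in the data and satisfy (C), problem (1) requires exactly $n+r$ activation functions when $d$ and $r$ bounds are inputs. A projection network requires exactly $2n$. The double projection model of [1] is therefore optimal in this respect, and neither extra neurons nor deeper nesting can reduce its projections to $m+n$.

Two questions are not settled here. If $d,l,h$ are inputs and only the activation function $t^+$ is allowed, our results place the minimum between $3n$ and $4n$. For networks without inputs, the minimum is $n-1$ or $n$ in the range of Theorem 3, and it remains open for $n/2<m<n-1$.
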